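\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\eps}{\varepsilon}

\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\\}

\begin{document}

\title{Generating isotone mappings: projections onto cylinders and the depth of superpositions}
\author{Claude}
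\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subset\R^m$ be a proper cone. We show that every continuous isotone mapping from a convex body in an ordered Euclidean space to
$(\R^m,K)$ is a uniform limit of mappings built from isotone affine ones by addition and one further rule. The rule applies the projection
onto the cylinder $\R^m\times\R_+$, which is isotone for cones of extended Lorentz type. Consequently, superpositions of isotone mappings of
$2m$ variables, defined on convex sets with nonempty interior, are dense in any number of variables. We then show that superpositions of
bounded depth, with inner mappings of a bounded number of variables, can do the same if and only if $K$ is simplicial. For every other $K$ the
error stays above a positive constant depending only on $K$, once the number of variables is large. This holds even with sums of any length,
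arbitrary intermediate cones, and all continuous monotone real functions as starting material.
\end{abstract}

\section{Introduction}

If $\R^n$ and $\R^m$ are ordered by cones $C$ and $K$, then a mapping $F$ is called isotone if $y-x\in C$ implies $F(y)-F(x)\in K$. N\'emeth
and Zhang \cite{NZ} proved that the projection onto a cylinder $\R^p\times D$, with $D\subset\R^q$ closed and convex, is isotone for the
extended Lorentz cone
\begin{equation}\label{extlor}
L(p,q)=\{(x,u)\in\R^p\times\R^q:x_i\ge\|u\|,\ i=1,\dots,p\}.
\end{equation}
They used this to solve mixed complementarity problems given by isotone mappings, so the scope of their method depends on which mappings are
isotone. In their appendix they construct the examples
\begin{equation}\label{sep}
F(x)=f_1(x)w^1+\dots+f_k(x)w^k,\qquad f_i\textrm{ monotone},\quad w^i\in K,
\end{equation}
and they propose the study of the isotone mappings which are not of this form.

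When $K$ is simplicial, every isotone mapping has the form \eqref{sep}, and the problem is one about real functions. Monotone real functions
are well understood. There are Stone--Weierstrass theorems for them, from Nachbin \cite{Nachbin} to Minguzzi \cite{Minguzzi}. They are limits
of maxima of minima of monotone affine functions \cite{Sill,DV}, and of monotone threshold networks of a fixed depth \cite{MR}. If $K$ is not
simplicial, then the order is not a lattice order and a mapping cannot be treated one coordinate at a time. We know of no corresponding result
in this case, which includes every cone \eqref{extlor} except $L(1,1)$.

We answer two questions for all proper cones $K$. The first is whether some explicit calculus produces all isotone mappings. Theorem
\ref{tgen} shows that, up to uniform approximation, it is enough to use affine mappings, sums, and the simplest of the cylinder projections of
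\cite{NZ}, adapted to $K$. It follows that isotone mappings of any number of variables can be approximated by superpositions of isotone
mappings of $2m$ variables, each defined on a convex set with nonempty interior (Theorem \ref{tsup}).

The second question is whether a bounded number of nested steps is enough, as in \eqref{sep} and in Kolmogorov's superposition theorem
\cite{Kolmogorov}. Theorems \ref{tdepth} and \ref{tequiv} show that this characterizes the simplicial cones. For any other $K$, one may add
to \eqref{sep} all continuous isotone mappings of at most $d$ variables on such convex sets, and allow $r$ rounds of composition and
summation. In high enough dimension some isotone mapping is still missed, by an amount independent of $d$ and $r$.

The closest negative result known to us is the theorem of Tardos \cite{Tardos} that the isotone operations on a certain eight-element ordered
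set are not finitely generated. It concerns exact composition on a finite set, without sums or limits. Our proof borrows the random graphs of
Erd\H os \cite{Erdos}, in the manner of the sparse incomparability lemma \cite{NR}, and a selection theorem of Pach \cite{Pach}.

The paper is organized as follows. Section 2 fixes the terminology and Section 3 contains the density theorems. Sections 4 and 5 prepare the
analytic and the combinatorial parts of the lower bound, which is proved in Section 6. In Section 7 we specialize to the extended Lorentz
cones.

\section{Preliminaries}

An \emph{ordered space} is a finite dimensional real vector space with a pointed closed convex cone; we write $x\le y$ if $y-x$ is in the
cone. Isotone linear mappings are called \emph{positive}, and isotone real functions \emph{monotone}. A pointed closed convex cone is
\emph{proper} if it has nonempty interior, and \emph{simplicial} if it is generated by a basis. A \emph{convex body} is a compact convex set
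with nonempty interior. We write $\B$ for the closed Euclidean unit ball, $K^*$ for the dual cone, and $z^+=\max\{z,0\}$.

Throughout, $\R^m$ is ordered by a proper cone $K$. Fix $e\in\Z^m$ and a linear functional $t$ such that
\[
e+\B\subset K,\qquad t(x)\ge\|x\|\quad\textrm{for all }x\in K.
\]
Then $\|\varphi\|\le\lng\varphi,e\rng$ for $\varphi\in K^*$. Moreover, since $2x=(y+x)-(y-x)$,
\begin{equation}\label{normal}
-y\le x\le y\quad\implies\quad\|x\|\le t(y).
\end{equation}

A \emph{gate of dimension at most $d$} is a continuous isotone mapping $G:D\to W$, where $W$ is an ordered space and $D$ is a convex set with
nonempty interior in an ordered space of dimension at most $d$.

Let $\Omega$ be a convex body in an ordered space. We define the classes $\cS_r^d(\Omega,W)$ of \emph{superpositions of depth $r$}
simultaneously for all ordered spaces $W$.
\begin{enumerate}
\item $\cS_0^d(\Omega,W)$ consists of the mappings $A+f_1w^1+\dots+f_kw^k$, where $A$ is affine and isotone, the $f_i:\Omega\to\R$ are
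continuous and monotone, and $w^i\ge0$ in $W$.
\item $\cS_{r+1}^d(\Omega,W)$ consists of the finite sums of members of $\cS_r^d(\Omega,W)$ and of compositions $G\circ H$. Here
$H\in\cS_r^d(\Omega,W')$ for some $W'$, and $G:D\to W$ is a gate of dimension at most $d$ with $H(\Omega)\subset D\subset W'$.
\end{enumerate}
All these mappings are continuous and isotone. Composition with positive linear mappings, on either side, does not change $d$ or $r$.

\begin{lemma}\label{lsmooth}
Let $G:D\to W$ be a gate and $D_0\subset D$ be compact and convex. Then $G$ is a uniform limit on $D_0$ of smooth isotone mappings defined on
open convex neighbourhoods of $D_0$. Their derivatives are positive linear mappings.
\end{lemma}

\begin{proof}
Let $z^0\in\inte D$. For $0<\theta<1$ the mapping $z\mapsto G((1-\theta)z+\theta z^0)$ is defined and isotone near $D_0$, and it tends to $G$
uniformly on $D_0$ as $\theta\to0$. Convolution with a smooth probability density of small support preserves isotonicity. The last assertion
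follows from difference quotients.
\end{proof}

A supporting hyperplane of a closed convex set is \emph{tangent} if it is the only supporting hyperplane at some boundary point. A closed
convex set with nonempty interior is the intersection of its tangent halfspaces \cite[Theorem 18.8]{Rockafellar}.

Pach \cite{Pach} proved that there is $\kappa_d>0$ with the following property. Given $d+1$ disjoint $N$-point sets in general position in
$\R^d$, one can choose a point $c$ and a subset of at least $\kappa_dN$ points of each set, such that $c$ lies in every simplex with one vertex
in each subset. We need the following form.

\begin{lemma}\label{lpach}
For every mapping $H$ from an $N$-element set to $\R^d$ there are $c\in\R^d$ and subsets $T_0,\dots,T_d$ of size at least $\kappa_dN$ such
that $c\in\conv\{H(x_0),\dots,H(x_d)\}$ whenever $x_i\in T_i$.
\end{lemma}

\begin{proof}
Apply Pach's theorem to $d+1$ generic perturbations of $H$ and let the perturbations tend to zero. Pass to a subsequence along which the
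subsets are constant and the points $c$ converge.
\end{proof}

\section{Generating the isotone mappings by projections onto a cylinder}

For $w\in K$ let
\[
L_w=\{(y,u)\in\R^m\times\R:y-|u|w\in K\}.
\]
If $K=\R^m_+$ and $w=(1,\dots,1)$, then $L_w=L(m,1)$. The projection $(y,u)\mapsto(y,u^+)$ onto $\R^m\times\R_+$ preserves the relation defined
by $L_w$, for the same reason as in \cite{NZ}: the function $u\mapsto u^+$ is nonexpansive. A pair $(F,z)$, with $z$ real valued, is isotone
into $L_w$ exactly when $F+zw$ and $F-zw$ are both isotone. Hence, in this case $F+z^+w$ and $F-z^+w$ are isotone too.

Let $\Omega$ be a convex body in $\R^n$, which is ordered by a pointed closed convex cone $C$. Let $\cG$ be the smallest family of mappings
$\Omega\to\R^m$ which contains the isotone affine mappings, is closed under addition, and obeys the rule
\begin{equation}\label{rule}
F+zw\in\cG\ \textrm{ and }\ F-zw\in\cG\quad\implies\quad F+z^+w\in\cG\ \textrm{ and }\ F-z^+w\in\cG,
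\end{equation}
for all $w\in K$ and $z:\Omega\to\R$. By induction, $\cG$ is a convex cone of continuous, piecewise affine, isotone mappings.

\begin{theorem}\label{tgen}
A mapping $\Omega\to\R^m$ is continuous and isotone if and only if it is a uniform limit of members of $\cG$.
\end{theorem}

\begin{proof}
Limits of members of $\cG$ are clearly continuous and isotone. For the converse, fix a linear functional $\tau$ with $\tau(x)\ge\|x\|$ on $C$.
By Lemma \ref{lsmooth}, it is enough to approximate
\[
F=F_0+\delta\tau e,
\]
where $\delta>0$ and $F_0$ is smooth and isotone on an open convex neighbourhood $\Omega'$ of $\Omega$. Shrinking $\Omega'$, let $M$ bound the
norms of the first two derivatives of $F$ there.

Consider the standard triangulation \cite{Kuhn} of $\R^n$ with vertex set $h\Z^n$. Its hat functions are
\[
\lambda_v(x)=\max\Big\{0,\ \min_{0\le i,j\le n}\Big(1+\frac{x_i-v_i}h-\frac{x_j-v_j}h\Big)\Big\},\qquad x_0=v_0=0.
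\]
Put $b=2\sqrt n\,h$. If $\|v-v'\|>b$, then $\lambda_v$ and $\lambda_{v'}$ have disjoint supports. Let $V$ be the finite set of vertices whose
hat functions do not vanish identically on $\Omega$; for small $h$ we have $V\subset\Omega'$. For $Y\in(\R^m)^V$ let
$IY=\sum_v\lambda_vY_v$ be its interpolant on $\Omega$. Interpolation reproduces affine mappings. The set
\[
\cR=\{Y\in(\R^m)^V:IY\in\cG\}
\]
is a convex cone. We will show that $F|_V$ lies in the closure $\overline\cR$ for all small $h$. This is enough, because $I(F|_V)\to F$
uniformly. Below we identify a mapping with its restriction to $V$.
\medskip

\noindent\emph{Step 1: $\tau e$ is an interior point of $\cR$.}
For $w\in K$ let $\cZ$ be the set of functions $z$ such that $(\tau\pm z)w\in\cG$. It is convex and symmetric, and it contains the affine
functions with gradient of norm at most $1$. By \eqref{rule}, it is closed under $z\mapsto z^+$. Since
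$\max\{z,z'\}=z+2((z'-z)/2)^+$, the maximum and the minimum of two members of $\cZ$ lie in $3\cZ$. Hence $ch\lambda_v\in\cZ$, with $c>0$
depending only on $n$.

For $\xi\in\B$, averaging $(\tau+ch\lambda_v)(e+\xi)$ and $(\tau-ch\lambda_v)(e-\xi)$ gives $\tau e+ch\lambda_v\xi\in\cG$. Thus
$\tau e\in\inte\cR$. Moreover, every linear functional $\mu(Y)=\sum_v\lng\mu_v,Y_v\rng$ which is nonnegative on $\cR$ satisfies
\begin{equation}\label{margin}
\mu(\tau e)\ge ch\max_v\|\mu_v\|.
\end{equation}

It remains to prove $\mu(F)\ge0$ whenever $\{\mu\ge0\}$ is a tangent halfspace of $\overline\cR$. Fix such a $\mu$, and a point $Y^0$ at
which $\{\mu=0\}$ is the only supporting hyperplane. If $\mu(E)>0$, then $Y^0+\theta E\in\inte\cR$ for all small $\theta>0$. Otherwise this
ray could be separated from $\inte\cR$, which would give a second supporting hyperplane at $Y^0$.
\medskip

\noindent\emph{Step 2: a sign condition.} We claim that
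\begin{equation}\label{sign}
\lng\mu_v,w\rng\lng\mu_{v'},w\rng\le0\qquad\textrm{whenever }w\in K\textrm{ and }\|v-v'\|>b.
\end{equation}
Suppose that the product is positive, and let
\[
z=\frac{\lambda_v}{|\lng\mu_v,w\rng|}-\frac{\lambda_{v'}}{|\lng\mu_{v'},w\rng|}.
\]
Then $z^+$ is the first term of $z$, so $\mu(zw)=0$ and $|\mu(z^+w)|=1$. Choose $E$ with $\mu(E)=1/2$. For small $\theta>0$ both points
$Y^0+\theta(E\pm zw)$ lie in $\cR$. By \eqref{rule}, so do both points $Y^0+\theta(E\pm z^+w)$. At one of them $\mu$ equals $-\theta/2$, which
is a contradiction.
\medskip

Let $S=\{v:\mu_v\ne0\}$ and $\beta=2\sqrt n\,(3+2M/\delta)$. Note that $\beta$ does not depend on $h$.
\medskip

\noindent\emph{Step 3: the diameter of $S$ is at most $\beta h$.}
Let $A$ be the first order Taylor polynomial of $F_0$ at a point of $S$. It is isotone, so $\mu(A)\ge0$. By \eqref{margin},
\[
\mu(F)\ge\delta\mu(\tau e)+\mu(F_0-A)\ge\big(\delta ch-(2\beta+1)^nM\beta^2h^2\big)\max_v\|\mu_v\|.
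\]
This is nonnegative when $h$ is below a threshold independent of $\mu$.
\medskip

\noindent\emph{Step 4: the diameter of $S$ exceeds $\beta h$.}
Choose $w^0\in K$ with $\lng\mu_v,w^0\rng\ne0$ for all $v\in S$, and split $S$ into $S_+$ and $S_-$ according to the sign of this number. By
\eqref{sign}, both parts have diameter at most $b$. Since $\beta h\ge3b$, both are nonempty and their distance exceeds $b$.

We show that $\mu_v\in\pm K^*$ for $v\in S_\pm$. Otherwise some $\psi=\mu_v$ takes both signs on $K$, so $\psi^\perp$ meets $\inte K$. By
\eqref{sign}, every $\mu_{v'}$ from the other part vanishes on $\psi^\perp\cap\inte K$, and hence is a nonzero multiple of $\psi$. Applying
this once more, we get $\mu_u=c_u\psi$ for all $u\in S$. Now
\[
0\le\mu(\tau w)=\lng\psi,w\rng\sum_uc_u\tau(u)\qquad\textrm{for all }w\in K
\]
forces $\sum_uc_u\tau(u)=0$. Then $\mu(\tau e)=0$, contradicting \eqref{margin}.

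The constant mappings belong to $\cG$, so $\sum_v\mu_v=0$. Put $\varphi=\sum_{S_+}\mu_v=-\sum_{S_-}\mu_v\in K^*$, and normalize $\mu$ so that
$\lng\varphi,e\rng=1$. Then $\sum_v\|\mu_v\|\le2$, and
\[
x^\pm=\sum_{v\in S_\pm}|\lng\mu_v,e\rng|\,v\in\conv S_\pm,\qquad\|x^+-x^-\|\ge\beta h-2b.
\]
Applying $\mu$ to the mappings $x\mapsto\lng\chi,x\rng e$ with $\chi\in C^*$ gives $x^+-x^-\in C$. Therefore,
\[
\mu(F)\ge\lng\varphi,F(x^+)-F(x^-)\rng-2Mb\ge\delta\|x^+-x^-\|-2Mb\ge\delta(\beta h-2b)-2Mb\ge0.
\]
\end{proof}

\begin{remark}
The values of $F+zw$ and $F-zw$ are comparable at each point, and $F\pm z^+w$ are averages of these two mappings with their pointwise maximum or
minimum. So Theorem \ref{tgen} contains a lattice-type Stone--Weierstrass theorem for orders which need not be lattice orders. A convex cone
of continuous isotone mappings $\Omega\to\R^m$ is dense if it contains the affine ones, and contains the maximum and the minimum of any two
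pointwise comparable members.
\end{remark}

\begin{theorem}\label{tsup}
For every convex body $\Omega$ in an ordered space, the union of the classes $\cS_r^{2m}(\Omega,\R^m)$, $r\ge0$, is uniformly dense in the set
of continuous isotone mappings $\Omega\to\R^m$.
\end{theorem}

\begin{proof}
By Theorem \ref{tgen}, it is enough to check that the closure of the union obeys \eqref{rule}. Let $w\in K\setminus\{0\}$ and
$\chi=w/\|w\|^2$. For $y,y'\in\R^m$ put $\zeta=\lng\chi,y'-y\rng$ and $v=y'-y-\zeta w$. Let $\sigma$ be a smooth function with $0\le\sigma'\le1$
and $\sigma''$ bounded, let $\alpha>0$, and define
\[
G(y,y')=y+\sigma(\zeta)w+\sigma'(\zeta)v+\alpha\,t(y+y')e.
\]
The derivative of $G$ in a direction $(k,k')\in K\times K$ is
\[
(1-\sigma'(\zeta))k+\sigma'(\zeta)k'+\sigma''(\zeta)\lng\chi,k'-k\rng v+\alpha\,t(k+k')e.
\]
Since $\|k'-k\|\le t(k+k')$, this vector lies in $K$ on the set where $\|v\|\,\|\chi\|\sup|\sigma''|\le\alpha$. This set is a convex
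neighbourhood of the subspace $\{v=0\}$, and $G$ is a gate of dimension at most $2m$ on it.

If $\sigma$ is uniformly close to $(\zeta\pm\zeta^+)/2$ and $\alpha$ is small, then $G(F-zw,F+zw)$ is uniformly close to $F\pm z^+w$. With $G$
fixed, replace its two arguments by sufficiently close superpositions. Their pair is a superposition with values in the domain of $G$.
\end{proof}

\section{Non-simplicial cones and a flux inequality}

The next lemma is a dual form of a known characterization of simplicial cones (see \cite{BL,ALPP}). We include the short proof.

\begin{lemma}\label{ltrace}
If $K$ is not simplicial, then there is a linear mapping $\Theta$ with $\Theta K\subset K$ and $\tr\Theta<0$.
\end{lemma}

\begin{proof}
The convex cone generated by the matrices $w\varphi^\top$, with $w\in K$ and $\varphi\in K^*$, has a compact base and so is closed. Under the
trace pairing its dual consists of the $\Theta$ with $\Theta K\subset K$. If all of these have nonnegative trace, then the identity is a sum
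$\sum_iw^i(\varphi^i)^\top$ with $\varphi^i\in K^*$, where we may assume that the $w^i$ span distinct extreme rays of $K$. Applying this to
$w^j$ and using extremality gives $\lng\varphi^i,w^j\rng=\delta_{ij}$. Hence the $w^i$ form a basis, and they generate $K$.
\end{proof}

\begin{proposition}\label{pid}
If $K$ is not simplicial, then the identity is not a uniform limit on $\B$ of mappings \eqref{sep} with continuous $K$-monotone $f_i$.
\end{proposition}

\begin{proof}
If $f$ is smooth and monotone and $w\in K$, then $\dv(f\Theta w)=\partial_{\Theta w}f\ge0$. By Lemma \ref{lsmooth}, the outward flux of
$\Theta F$ through the unit sphere is nonnegative for every $F$ of the form \eqref{sep}. For the identity this flux is
$\tr\Theta\cdot\operatorname{vol}\B<0$.
\end{proof}

We will carry this obstruction through several layers of gates. Until the end of the proof of Theorem \ref{tdepth}, assume that $K$ is not
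simplicial. Put $\Theta_sx=\Theta x+s\,t(x)e$, and fix $a>0$ with $\tr\Theta_{2a}<0$.

The mapping $\Theta_a$ sends $K\setminus\{0\}$ into $\inte K$. Hence we can choose distinct nonzero vectors $k^1,\dots,k^\ell\in K\cap\Z^m$ such
that the cone $Q=\cone\{k^1,\dots,k^\ell\}$ contains $\Theta_a(K\setminus\{0\})$ in its interior. We include among them $e$ and all $e\pm e^j$,
where the $e^j$ are the standard unit vectors. Then
\begin{equation}\label{unit}
\|x\|_1e\pm x\in Q\qquad\textrm{for all }x\in\R^m.
\end{equation}
By compactness, there is $\gamma\in(0,1/4]$ such that
\begin{equation}\label{gamma}
v+2\gamma\B\subset Q\qquad\textrm{for all unit vectors }v\in\Theta_sK\textrm{ and all }s\in[a,2a].
\end{equation}
A mapping $U$ from $\R^m$ to an ordered space will be called \emph{$Q$-increasing} if $U(y)\le U(y+k)$ for all $y$ and all $k\in Q$.

\begin{lemma}\label{lflux}
For every $\delta>0$ there is $\lambda\ge1$ with the following property. Let $s\in[a,2a]$ and $\rho>0$. Let $U,\Phi:\R^m\to\R^m$ be smooth,
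with $U$ $Q$-increasing, and suppose that for all $y$
\[
\dv(\Theta_s\Phi)(y)\ge0,\qquad\|\Phi(y)-U(y)\|\le2t\big(U(y+\rho e)-U(y-\rho e)\big).
\]
Then $\int_B\dv(\Theta_{s+\delta}U)\ge0$ for every ball $B$ of radius $\lambda\rho$.
\end{lemma}

\begin{proof}
Put $g=t(\partial_eU)\ge0$, so that $\dv(\Theta_{s+\delta}U)=\dv(\Theta_sU)+\delta g$. By \eqref{unit} and \eqref{normal},
$\|DU\|\le\sqrt m\,g$. Below, $c$ denotes constants depending only on the objects fixed before the lemma. Assume that $B=R\B$, where
$R=\lambda\rho$.

Let $\sigma$ satisfy $8\rho\|e\|\le\sigma\le\gamma^2R/16$. Consider the shell
\[
\Sigma_\sigma=\{y:R-2\sigma<\|y\|\le R-\sigma/2\},
\]
and for a unit vector $\nu$ let $I(\nu)$ be the integral of $g$ over $\Sigma_\sigma\cap(R\nu+(4\sigma/\gamma)\B)$. Let $\bar U(y)$ and
$\bar\Phi(y)$ be the means of $U$ and $\Phi$ over $y+(\gamma\sigma/2)\B$. Fix $\nu$ and put $y^0=(R-\sigma)\nu$. By hypothesis,
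$\|\Phi(y)-U(y)\|\le2\int_{-\rho}^\rho g(y+\theta e)\,d\theta$. Since $\gamma\sigma/2+\rho\|e\|\le\sigma/4$, averaging gives
\begin{equation}\label{fa}
\|\bar\Phi(y^0)-\bar U(y^0)\|\le c\sigma^{1-m}I(\nu).
\end{equation}
We claim that also
\begin{equation}\label{fb}
\lng\Theta_s(U(R\nu)-\bar U(y^0)),\nu\rng\ge-c\sigma^{1-m}I(\nu).
\end{equation}
Write $\varphi=\Theta_s^\top\nu$ as $\varphi_+-\varphi_-$, with $\varphi_\pm\in K^*$ of norm at most $c$. We take $\varphi_-=0$ if
$\varphi\in K^*$, and $\varphi_+=0$ if $-\varphi\in K^*$.

Suppose that $\varphi_-\ne0$. Then some unit vector $v\in\Theta_sK$ has $\lng v,\nu\rng<0$. Let $k$ be the positive multiple of $v-\gamma\nu$
with $\lng k,\nu\rng=-1$. We have $\|k\|\le2/\gamma$ and, by \eqref{gamma}, $k+(\gamma/2)\B\subset Q$. Hence
\[
U(R\nu)\le\bar U(y^1),\qquad\textrm{where }y^1=R\nu+\sigma k.
\]
The segment $[y^0,y^1]$ is orthogonal to $\nu$ and lies within $2\sigma/\gamma$ of $R\nu$. By the upper bound on $\sigma$, its points have norms
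between $R-\sigma$ and $R-3\sigma/4$. Thus $\|D\bar U\|\le c\sigma^{-m}I(\nu)$ on the segment, and
\[
\lng\varphi_-,U(R\nu)\rng\le\lng\varphi_-,\bar U(y^1)\rng\le\lng\varphi_-,\bar U(y^0)\rng+c\sigma^{1-m}I(\nu).
\]
If $\varphi_+\ne0$, then some unit vector $v\in\Theta_sK$ has $\lng v,\nu\rng>0$. Take the multiple $k$ of $v+\gamma\nu$ with
$\lng k,\nu\rng=1$. The same argument, with the point $R\nu-\sigma k$, gives
\[
\lng\varphi_+,U(R\nu)\rng\ge\lng\varphi_+,\bar U(y^0)\rng-c\sigma^{1-m}I(\nu).
\]
This proves \eqref{fb}.

Now integrate \eqref{fa} and \eqref{fb} over the unit sphere. The flux of $\Theta_s\bar\Phi$ through the sphere of radius $R-\sigma$ is
nonnegative. Each point of $\Sigma_\sigma$ contributes to $I(\nu)$ for a set of $\nu$ of measure at most $c(\sigma/R)^{m-1}$. Therefore,
\[
\int_B\dv(\Theta_sU)=R^{m-1}\int\lng\Theta_sU(R\nu),\nu\rng\,d\nu\ge-c\int_{\Sigma_\sigma}g.
\]
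Choose an integer $J\ge c/\delta$ and put $\lambda=128\cdot4^J\|e\|/\gamma^2$. The values $\sigma=4^i\cdot8\rho\|e\|$, $0\le i<J$, are all
allowed, and they give disjoint shells in $B$. For one of them the right hand side is at least $-\delta\int_Bg$.
\end{proof}

\section{Sparse ordered sets over the integer grid}

We now replace each point of $\Z^m$ by a large finite fibre and join the fibres sparsely. Bounded pieces of the resulting ordered set become
lattices once a least and a greatest element are added. On the other hand, an isotone mapping into a space of small dimension behaves on most
points as if the fibres were joined completely.

\begin{lemma}\label{lgraph}
For all $\eta,b>0$ there are $N$ and sets $E_1,\dots,E_\ell\subset\{1,\dots,N\}^2$ such that:
\begin{enumerate}[(a)]
\item each $E_i$ meets $S\times T$ whenever $|S|,|T|\ge\eta N$;
\item the undirected multigraph with one edge for each element of each $E_i$ has no cycle of length at most $b$, where loops and double edges
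count as cycles.
\end{enumerate}
\end{lemma}

\begin{proof}
This is the argument of \cite{Erdos}. Put each pair in each $E_i$ independently with probability $D/N$, where $D=24/\eta^2$. For $S,T$ as in
(a), Chernoff's inequality gives $|E_i\cap(S\times T)|\ge12N$ except with probability at most $\exp(-3N)$. There are at most $\ell4^N$ choices
of $i,S,T$. The expected number of cycles of length at most $b$ is at most $\sum_{j\le b}(2\ell D)^j$, which is independent of $N$. For large
$N$, some outcome therefore satisfies all the above inequalities and has fewer than $N$ short cycles. Delete one edge from each of them.
\end{proof}

Fix $d$ and $b$, and apply the lemma with
\[
\eta=\min\Big\{\kappa_d,\ \frac1{40(d+1)},\ \frac1{100\ell}\Big\}.
\]
Let $X=\Z^m\times\{1,\dots,N\}$, with projection $\pi:X\to\Z^m$ and fibres $X_y=\pi^{-1}(y)$. Draw an arrow from $(y,v)$ to $(y+k^i,v')$
whenever $(v,v')\in E_i$, and call its two ends \emph{neighbours}. Write $x\le x'$ if a directed path leads from $x$ to $x'$. This is a partial
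order, and $\pi$ is isotone. The undirected graph on $X$ covers the multigraph in (b), so it has no cycle of length at most $b$.

\begin{lemma}\label{lext}
Let $M>0$ with $8Mt(e)\le b$, let $X^0=\{x\in X:-Me\le\pi(x)\le Me\}$, and let $n=|X^0|$. Order $\R^n$ by $\R^n_+$. There are an isotone mapping
$\iota:X\to\{0,1\}^n$ and an isotone polynomial mapping $F:[0,1]^n\to\R^m$, with $-e\le F\le e$, such that $F(\iota(x))=\pi(x)/M$ for all
$x\in X^0$.
\end{lemma}

\begin{proof}
A directed path between points of $X^0$ stays in $X^0$. It has at most $2Mt(e)$ arrows, because $t(k^i)\ge1$. Let $x_1,x_2\le x_3,x_4$ in $X^0$,
and choose directed paths $P_{13},P_{14},P_{23},P_{24}$ between these points. Their union is connected and has at most $b$ edges, so it is a
tree. If $P_{13}$ and $P_{24}$ are disjoint, then some edge of the tree separates them, and this edge lies on both $P_{14}$ and $P_{23}$. In
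either case, a common vertex $x$ of two such paths satisfies $x_1,x_2\le x\le x_3,x_4$.

Hence two elements of $X^0$ have at most one minimal upper bound, and $X^0$ becomes a lattice when a least and a greatest element are added.
Extend $\pi/M$ to these two elements by $-e$ and $e$. Index the coordinates of $\R^n$ by $X^0$, and let $\iota(x)$ be the indicator of
$\{x'\in X^0:x'\le x\}$. For $z\in\{0,1\}^n$ let $F(z)$ be the value of $\pi/M$ at the supremum of the support of $z$. Then $F$ is isotone on
the vertices of the cube. Its multiaffine extension is isotone too, because each partial derivative is a convex combination of increments
along edges.
\end{proof}

A \emph{core} is a family $\cA=(A_y)_{y\in\Z^m}$ of sets $A_y\subset X_y$, with $|A_y|\ge0.9N$, having the following property. If
$y'=y\pm k^i$, $S\subset A_y$,  and $S'$ is the set of neighbours of $S$ in $A_{y'}$, then
\begin{equation}\label{expand}
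\frac{|S'|}{|A_{y'}|}\ge\min\Big\{\frac{2|S|}{|A_y|},\ \frac34\Big\}.
\end{equation}

\begin{lemma}\label{lcore}
Let $W$ be an ordered space of dimension at most $d$ and $H:X\to W$ be isotone. Then there is a core $\cA$ such that $H(x)\le H(x')$ for all
$y\in\Z^m$, $x\in A_y$ and $x'\in A_{y+2e}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lpach} to $H$ on $X_y$, obtaining a point $c_y$ and sets $T_0,\dots,T_d$. By (a), all but at most $(d+1)\eta N$ points
$x\in X_{y-e}$ have a neighbour in every $T_i$. For these points $H(x)\le c_y$, by convexity of the cone. Similarly, $c_y\le H(x)$ for all but
at most $(d+1)\eta N$ points $x\in X_{y+e}$. The set $Z$ of all exceptional points has at most $N/20$ elements in each fibre. It remains to find
a core disjoint from $Z$.

Consider families of sets $T_{y,y'}\subset X_y$, indexed by the pairs with $y'=y\pm k^i$. For such a family let $A_y$ be what is left of $X_y$
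after removing $Z$ and all the sets $T_{y,y'}$. We require that $|T_{y,y'}|<\eta N$, and that $T_{y,y'}$ has at most $3|T_{y,y'}|$ neighbours in
$A_{y'}$. The family of empty sets qualifies, and the requirements pass to unions of chains. Take a maximal family. Then
$|A_y|\ge(1-1/20-2\ell\eta)N\ge0.9N$.

Let $S\subset A_y$ be nonempty. If $|S|\ge\eta N$, then \eqref{expand} follows from (a). If $|S'|>3|S|$, then \eqref{expand} is clear. In the
remaining case, $T=T_{y,y'}\cup S$ has fewer than $2\eta N$ elements and at most $3|T|$ neighbours in $A_{y'}$. By maximality, $|T|\ge\eta N$.
Then (a) gives $|A_{y'}|<\eta N+3|T|<7\eta N$, which is a contradiction.
\end{proof}

For a mapping $H$ on $X$ and a core $\cA$, denote by $H_\cA(y)$ the mean of $H$ over $A_y$. The next lemma limits the effect of a few
exceptional points on these means.

\begin{lemma}\label{lmean}
Let $W$ be an ordered space, $H:X\to W$ be isotone, $\cA$ be a core and $u=H_\cA$.
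\begin{enumerate}
\item We have $u(y)\le u(y+k^i)$ for all $y$ and $i$.
\item If $H\le c$ at $0.9N$ or more points of $X_y$, then $2u(y)-u(y+e)\le c$.
\item If $H\ge c$ at $0.9N$ or more points of $X_y$, then $2u(y)-u(y-e)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By applying positive functionals, we may assume that $W=\R$. Let $p_y(\theta)$ be the proportion of points of $A_y$ at which $H>\theta$.

In \eqref{expand}, the proportion $\alpha'$ of $S'$ is at least the proportion $\alpha$ of $S$. This is immediate if $\alpha\le3/4$. Otherwise,
apply \eqref{expand} in the opposite direction to $A_{y'}\setminus S'$, which gives $2(1-\alpha')\le1-\alpha$. Hence $p_{y+k^i}\ge p_y$, and
item 1 follows.

In item 2, we have $p_y(\theta)\le1/9$ for $\theta\ge c$, and so $p_{y+e}(\theta)\ge2p_y(\theta)$ by \eqref{expand}. Thus,
\[
u(y)-c\le\int_c^\infty p_y\le\int_c^\infty(p_{y+e}-p_y)\le\int_{-\infty}^\infty(p_{y+e}-p_y)=u(y+e)-u(y).
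\]
Item 3 is symmetric.
\end{proof}

\section{Superpositions of bounded depth}

\begin{theorem}\label{tdepth}
Let $K\subset\R^m$ be a proper cone which is not simplicial. There is $\eps>0$, depending only on $K$, with the following property. For all $d$
and $r$, and all $n\ge n_0(K,d,r)$, there is a polynomial mapping $F:[0,1]^n\to\B\subset\R^m$, isotone for the cones $\R^n_+$ and $K$, such that
\[
\max_{x\in\{0,1\}^n}\|F(x)-H(x)\|\ge\eps\qquad\textrm{for all }H\in\cS_r^d([0,1]^n,\R^m).
\]
\end{theorem}

\begin{proof}
We may assume that $d\ge m$ and $r\ge1$. It is enough to find one $n$, because dummy variables can be added. By \eqref{normal} and rescaling,
it is also enough to have $-e\le F\le e$ in place of $\|F\|\le1$.
\medskip

\noindent\emph{Step 1: passing from $\Z^m$ to $\R^m$.}
Let $\xi=\xi^0+\sum_i\theta_ik^i$, where the $\theta_i$ are uniform on $[0,1]$, the vector $\xi^0$ has a smooth density supported in $\B$, and
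all are independent. For a mapping $u$ from $\Z^m$ to an ordered space, put
\[
\tilde u(y)=\mathbb E\,u(\lfloor y+\xi\rfloor),\qquad y\in\R^m,
\]
where the integer part is taken coordinatewise. Then $\tilde u$ is smooth and depends linearly on $u$. Each $\tilde u(y)$ is a convex
combination of values $u(z)$ with $\|z-y\|\le c_0$, where $c_0$ depends only on $K$.

Suppose that $u(z)\le u(z+k^i)$ for all $z$ and $i$. Averaging over $\theta_i$ gives a mapping which increases along every line in the
direction $k^i$. Hence $\tilde u$ is $Q$-increasing. Since $e$ and the $e\pm e^j$ are among the $k^i$, we also have
\begin{equation}\label{semi}
u(z-\rho e+v)\le u(z)\le u(z+\rho e+v)\qquad\textrm{for }v\in\Z^m\textrm{ and integers }\rho\ge\|v\|_1.
\end{equation}

\noindent\emph{Step 2: the parameters.}
Put
\[
\eps=\frac{|\tr\Theta_{2a}|}{5m\|\Theta_{2a}\|}<1,\qquad s_j=a+\frac{ja}r.
\]
Let $\lambda$ be given by Lemma \ref{lflux} for $\delta=a/r$, and define
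\[
R_0=c_0/\eps,\qquad\rho_j=\lceil\sqrt m\,(R_j+c_0)\rceil+2,\qquad R_{j+1}=2\lambda\rho_j,\qquad M=2R_r.
\]
Construct $X$ with the given $d$ and with $b=8Mt(e)$. Take $n$, $\iota$ and $F$ from Lemma \ref{lext}.

Call an isotone mapping $H:X\to W$ \emph{$j$-admissible} if
\begin{equation}\label{adm}
\int_B\dv\big(\Theta_{s_j}\Lambda\widetilde{H_\cA}\big)\ge0
\end{equation}
for every core $\cA$, every positive linear $\Lambda:W\to\R^m$, and every ball $B$ of radius $R_j$. Each of these conditions is linear in $H$,
so sums of $j$-admissible mappings are $j$-admissible.
\medskip

\noindent\emph{Step 3: the induction.}
We claim that for $j\le r$ and $\dim W\le d$, the composition of any member of $\cS_j^d([0,1]^n,W)$ with $\iota$ is $j$-admissible.

Let $j=0$. Since $\R^n$ is ordered by $\R^n_+$, such a composition is a constant plus a sum of mappings $fw$, with $f$ monotone on $X$ and
$w\ge0$. By Lemma \ref{lmean}, the function $\widetilde{f_\cA}$ is $Q$-increasing. The integrand in \eqref{adm} is its derivative in the
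direction $\Theta_a\Lambda w\in Q$, so it is nonnegative.

For the induction step, note that the identity of $W$ is a gate. It is therefore enough to consider $G\circ H$, where $H$ is $j$-admissible and
has finite range, and $G$ is a gate of dimension at most $d$. We absorb $\Lambda$ into $G$, so that $G$ takes values in $\R^m$. By Lemma
\ref{lsmooth} and passage to the limit, we may assume that $G$ is smooth and isotone near $\conv H(X)$.

Let $\cA$ be the core given by Lemma \ref{lcore} for $H$. Let $\Psi(y)$ be the mean of $\widetilde{H_\cA}$ over $y+R_j\B$. It lies in
$\conv H(X)$, so $\Phi=G\circ\Psi$ is defined, smooth and $Q$-increasing. For each $y$, apply \eqref{adm} to the ball $y+R_j\B$ and the positive
linear mapping $DG(\Psi(y))$. By the chain rule,
\begin{equation}\label{divphi}
\dv(\Theta_{s_j}\Phi)(y)=\tr\big(\Theta_{s_j}DG(\Psi(y))D\Psi(y)\big)\ge0.
\end{equation}

Write $\rho=\rho_j$. For $z\in\Z^m$ and $x\in A_z$, Lemma \ref{lcore} and \eqref{semi} give
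\[
\Psi(z-\rho e)\le H_\cA(z-2e)\le H(x)\le H_\cA(z+2e)\le\Psi(z+\rho e).
\]
Hence $\Phi(z-\rho e)\le G\circ H\le\Phi(z+\rho e)$ on $A_z$. Now let $\cA'$ be an arbitrary core, and put $u=(G\circ H)_{\cA'}$ and
$U=\tilde u$. By Lemma \ref{lmean}, the mapping $U$ is $Q$-increasing, and
\[
2u(z)-u(z+e)\le\Phi(z+\rho e),\qquad\Phi(z-\rho e)\le2u(z)-u(z-e).
\]
Average these inequalities over $z=\lfloor y+\xi\rfloor$. By \eqref{unit} and $\|z-y\|_1\le\rho$, we obtain for all $y\in\R^m$
\[
2U(y)-U(y+e)\le\Phi(y+2\rho e),\qquad\Phi(y-2\rho e)\le2U(y)-U(y-e).
\]
Use the first inequality at $y-2\rho e$ and the second at $y+2\rho e$. With $\Delta=U(y+2\rho e)-U(y-2\rho e)$, they give
$-2\Delta\le\Phi(y)-U(y)\le2\Delta$. Thus $\|\Phi(y)-U(y)\|\le2t(\Delta)$ by \eqref{normal}.

This and \eqref{divphi} are the hypotheses of Lemma \ref{lflux}, with $2\rho$ in place of $\rho$. Hence
$\int_B\dv(\Theta_{s_{j+1}}U)\ge0$ for every ball $B$ of radius $R_{j+1}$, which proves the claim.
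\medskip

\noindent\emph{Step 4: the conclusion.}
Suppose that $H\in\cS_r^d([0,1]^n,\R^m)$ is within $\eps$ of $F$ on $\{0,1\}^n$. Take any core $\cA$; one exists by Lemma \ref{lcore}. Let
$u=(H\circ\iota)_\cA$ and $U=\tilde u$. Every point of $M\B$ lies between $-Me$ and $Me$. Therefore $\|u(z)-z/M\|\le\eps$ for $\|z\|\le M$, and
\[
\|U(y)-y/M\|\le\eps+c_0/M\le2\eps\qquad\textrm{for }\|y\|=R_r=M/2.
\]
The mean of $\lng\Theta_{2a}U(R_r\nu),\nu\rng$ over the unit sphere is then at most
\[
\frac{\tr\Theta_{2a}}{2m}+2\eps\|\Theta_{2a}\|<0.
\]
This contradicts the $r$-admissibility of $H\circ\iota$.
\end{proof}

\begin{theorem}\label{tequiv}
Let $K\subset\R^m$ be a proper cone. The following assertions are equivalent:
\begin{enumerate}[(i)]
\item $K$ is simplicial.
\item The mappings \eqref{sep} with continuous $f_i$ are uniformly dense in the set of continuous $K$-isotone mappings $\B\to\R^m$.
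\item There are $d$ and $r$ such that $\cS_r^d(\Omega,\R^m)$ is uniformly dense in the set of continuous isotone mappings $\Omega\to\R^m$, for
every convex body $\Omega$ in every ordered space.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K$ is generated by a basis, then the coordinates of an isotone mapping in this basis are monotone. Hence (i) implies (ii), and it implies
(iii) with $r=0$. The converse implications follow from Proposition \ref{pid} and Theorem \ref{tdepth}.
\end{proof}

\begin{remark}
Theorem \ref{tdepth} needs the assumption that the domains of the gates have nonempty interior. A polyhedral cone $K$ is linearly isomorphic to
the intersection of an orthant with a subspace. A linear ``gate'' defined only on this subspace would recover every isotone mapping from
finitely many monotone real functions.
\end{remark}

\section{An example}

Let $L=L(p,q)$ be the extended Lorentz cone \eqref{extlor}, and let $\Pi$ be the cyclic permutation of the $p$ coordinates of $x$. The mapping
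$\Theta(x,u)=(\Pi x,-u)$ preserves $L$. Its trace is $-q$ if $p\ge2$, and $1-q$ if $p=1$. Hence the mappings \eqref{sep} from \cite{NZ} are
dense among the $L$-isotone mappings only if $p=q=1$. By Theorem \ref{tgen}, affine mappings, sums and rule \eqref{rule} give a dense family on
every convex body, for all $p$ and $q$. The next result shows that, as $p$ grows, no enlargement of \eqref{sep} by boundedly many layers of
gates of bounded dimension can do the same.

\begin{proposition}
There is an absolute constant $\eps>0$ with the following property. For all $d$ and $r$, all $p\ge p_0(d,r)$ and all $q\ge1$, there is a
continuous $L(p,q)$-isotone mapping of $\R^{p+q}$ into itself, with all components in $[-1,1]$, whose uniform distance on $[0,1]^{p+q}$ from
$\cS_r^d([0,1]^{p+q},\R^{p+q})$ is at least $\eps$. Here both spaces are ordered by $L(p,q)$.
\end{proposition}

\begin{proof}
The cone $L(2,1)\subset\R^3$ has four extreme rays, so it is not simplicial. Take $\eps$, $n$ and $F$ from Theorem \ref{tdepth} for this cone.
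Extend $F$ to $\R^n$ by composing it with the projection onto $[0,1]^n$, which is isotone. For $p\ge\max\{n,2\}$ define
\[
J(x_1,x_2;u_1)=(x_1,x_2,\dots,x_2;u_1,0,\dots,0),\qquad J'(x;u)=(x_1,x_2;u_1).
\]
These mappings are positive between $L(2,1)$ and $L(p,q)$, the product $J'J$ is the identity, and $J'$ is nonexpansive. Thus
$(x;u)\mapsto JF(x_1,\dots,x_n)$ is $L(p,q)$-isotone.

If $H$ is a superposition of depth $r$ with gates of dimension at most $d$, then $z\mapsto J'H(z,0;0)$ belongs to $\cS_r^d([0,1]^n,\R^3)$. Its
distance from $F$ is at least $\eps$, and the assertion follows.
\end{proof}

\section*{Conclusions}

We have described the continuous isotone mappings into a space ordered by an arbitrary proper cone. On a convex body they form the closure of
the family generated from the isotone affine mappings by sums and by rule \eqref{rule}. We have also shown that a description by superpositions
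of bounded depth and bounded gate dimension, valid in any number of variables, exists only for the simplicial cones.

Two questions remain open. The proof of Theorem \ref{tgen} uses separation and gives no bound on the number of steps, while the dimension $n_0$
in Theorem \ref{tdepth} grows very quickly with $r$. It would be useful to know how the necessary depth really depends on $n$ and on the
accuracy. Also, the gates in Theorem \ref{tsup} are defined only near a subspace. We do not know whether everywhere defined gates of bounded
dimension suffice when the depth is unrestricted.

\end{document}
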